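# When Do Rollouts Hurt an LLM Agent? A Phase Transition at Four Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to strengthen a large language model (LLM) agent is to sample $k$ candidate actions, score each by the average return of $M$ rollouts, and execute the best. With exact scores, this search is never worse than the LLM. With sampled scores, the standard analysis allows a loss of order $H/\sqrt M$ over $H$ steps, while practical agents such as $\mathtt{SLINVIT}$ use $M=1$. We determine the worst-case loss for all $k$, $H$ and $M$, up to constants depending on $k$. Until it saturates, the loss is of order $H/M$ for two candidates, $H/M+1/\sqrt M$ for three, and $H/\sqrt M$ for four or more. The number of rollouts needed therefore jumps from linear to quadratic in the horizon between $k=3$ and $k=4$. The threshold is where the second moment of the maximum of $k$ standard Gaussians passes $3/2$. We also show that KL-regularized selection, at a temperature comparable to the rollout noise, makes the loss bound independent of the horizon for every $k$.

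## 1 Introduction

An LLM agent with access to a simulator can test several actions before committing to one. This is the rollout algorithm (Tesauro and Galperin, 1996; Bertsekas and Castañon, 1999), and its justification is the policy improvement theorem: acting greedily on the exact values of a policy cannot make it worse.

However, the values are rarely exact. Zhang et al. (2024) analyze a KL-regularized algorithm, $\mathtt{LINVIT}$, and run a greedy simplification, $\mathtt{SLINVIT}$. In their InterCode experiments, each candidate is scored by a single rollout with a dense reward. A second rollout improves the overall result but lowers it on the easiest tasks. The usual error analysis says nothing at these sample sizes, because it charges $M^{-1/2}$ at every step and so requires $M\gtrsim H^2$. This leads us to ask:

> *How many rollouts per candidate are needed to ensure that search is not worse than the LLM alone?*

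The answer depends sharply on the breadth of the search. To lose at most $\epsilon$, the necessary and sufficient number is as follows.

| Candidates | Rollouts per candidate |
|---|---|
| $k=2$ | $\Theta(H/\epsilon)$ |
| $k=3$ | $\Theta(H/\epsilon+1/\epsilon^2)$ |
| fixed $k\ge4$ | $\Theta(H^2/\epsilon^2)$ |

The natural guess is a threshold between two and three, since the best of three noisy scores already favors noisy candidates. With three candidates, however, an environment can exploit this bias only by using up the variance of the remaining return. With four, the bias is strong enough to replenish that variance, and the loss recurs indefinitely. Our main tool is a new inequality for the winner among three Gaussians.

We further prove that the softmax rule underlying $\mathtt{LINVIT}$ has no such accumulation. At any temperature $\lambda\ge\sqrt{k/M}$, its loss is at most $k/(4M^2\lambda^3)$ at every horizon.

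## 2 Background

**Reinforcement Learning.** We consider finite Markov decision processes with horizon $H$ and initial state $s_1$. States record the history, so the return is a function $R=R(s_{H+1})$ of the final state. We normalize it to lie in $[0,1]$. We write $J(\pi)$ for the expected return of a policy $\pi$.

**Rollouts of an LLM Policy.** The LLM is an arbitrary policy $\pi^{\rm LLM}$. A rollout from $(s,a)$ takes action $a$ at $s$ and then follows $\pi^{\rm LLM}$ to the end. Let $\nu_{s,a}$ be the law of its return, and let $\nu_s=\sum_a\pi^{\rm LLM}(a\mid s)\nu_{s,a}$. Their means are $Q(s,a)$ and $V(s)$.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $Z,Z_1,Z_2,\dots$ are independent standard normals.

## 3 Using Rollouts to Rank LLM Candidates

We first state the search procedure and then explain informally where the threshold comes from.

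**Algorithm 1** (Rollout search with breadth $k\ge2$, $M$ rollouts and temperature $\lambda\ge0$). At each state $s$ of the episode:

1. Draw $a_1,\dots,a_k$ independently from $\pi^{\rm LLM}(\cdot\mid s)$.
2. For each $i$, let $\hat Q_i$ be the average return of $M$ fresh, independent rollouts from $(s,a_i)$.
3. If $\lambda=0$, choose $I\in\arg\max_i\hat Q_i$, breaking ties uniformly. If $\lambda>0$, draw $I$ with probabilities proportional to $e^{\hat Q_i/\lambda}$.
4. Execute $a_I$.

**Relation to $\mathtt{SLINVIT}$ and $\mathtt{LINVIT}$.** The greedy case $\lambda=0$ models $\mathtt{SLINVIT}$ with one-step sub-problems and its Monte-Carlo estimator. The prior enters here through sampling, whereas $\mathtt{SLINVIT}$ takes the LLM's top $k$ outputs and adds a probability bonus. Our results concern sampled candidates. For $\lambda>0$, Step 3 maximizes $\sum_ip_i\hat Q_i-\lambda\,\mathrm{KL}(p\,\|\,\mathrm{uniform})$. This is the regularized policy of $\mathtt{LINVIT}$ with the prior replaced by its $k$ samples.

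**The Standard Bound.** Given the candidates, the errors $\hat Q_i-Q(s,a_i)$ are centered and sub-Gaussian with variance proxy $1/(4M)$. Their maximum therefore has mean at most $\sqrt{\log k/(2M)}$. Given the scores, the mean of $\hat Q_I$ is at least $\max_i\hat Q_i-\lambda\log k$. Hence

$$
\mathbb E\,Q(s,a_I)\ \ge\ \mathbb E\max_iQ(s,a_i)-\lambda\log k-\sqrt{\frac{\log k}{2M}}. \tag{1}
$$

Summing over steps bounds the loss of greedy search by $H\sqrt{\log k/(2M)}$.

**Variance as a Resource.** Suppose that the candidates have equal means, and that their standard deviations are close to $1$ with a small variance $w$. By the law of total variance, their average standard deviation is about $w/2$ below that of the current state. Selecting the top score raises it by about $\gamma_kw$, where

$$
\gamma_k=\mathbb E\Big[\big(\max_{i\le k}Z_i\big)^2\Big]-1 .
$$

The two effects balance at $\gamma_k=1/2$, and

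$$
\gamma_2=0,\qquad \gamma_3=\frac{\sqrt3}{2\pi}\approx0.276,\qquad \gamma_4=\frac{\sqrt3}{\pi}\approx0.551 .
$$

This calculation only locates the threshold. The upper bound must handle arbitrary means, variances and return distributions. The lower bound must sustain the loss with returns confined to $[0,1]$.

## 4 Environments

Two environments give our lower bounds. In both, the LLM is uniform over the actions, so a probability bonus would have no effect.

### 4.1 The Gambling Chain

A counter $x$ starts at $0$. There are five actions. Two of them *advance*, sending $x$ to $\max\{x-1,0\}$. The other three *retreat*, sending $x$ to $x+1$. An advance at $x=0$ is a *gamble*, and it causes a crash with probability $\delta=1/(100kM)$. The return is $0$ if there has been a crash. Otherwise it is

$$
R=1-\frac{\delta}{10}\sum_{h\,:\,\text{step }h\text{ is a retreat}}2^{-h}.
$$

The LLM drifts away from $0$ and seldom gambles. Search sees the small penalty for retreating but rarely sees a crash, so it keeps returning to $0$.

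### 4.2 The Variance Ladder

The agent occupies a level $j\in\mathbb Z$. A fraction $p_j$ of the actions move it up by one, and the others move it down by one. Each level carries a bonus $b_j$ and a scale $\sigma_j$. Both sequences are bounded, $\inf_j\sigma_j>0$, and

$$
p_j\sigma_{j+1}^2+(1-p_j)\sigma_{j-1}^2=\sigma_j^2 . \tag{2}
$$

If the visited levels are $j_1,\dots,j_{H+1}$, the return is

$$
R=\frac12+\zeta\Big(\frac1{\sqrt M}\sum_{h=1}^H\big(\mathbf 1\{\text{step }h\text{ is up}\}-p_{j_h}\big)b_{j_h}+\xi\,\sigma_{j_{H+1}}\Big). \tag{3}
$$

Here $\xi$ is a fair sign drawn in the last transition. For $H\le K\sqrt M$, the choice $\zeta=1/(2K\sup|b_j|+2\sup\sigma_j)$ keeps $R$ in $[0,1]$. The LLM earns exactly $1/2$. On the central levels we will take $b_j<0$, so that search gives up mean return whenever it moves toward higher variance.

## 5 Theory

We measure search against the policy it is meant to improve.

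**Definition 5.1 (Harm).** Let $\hat\pi$ be the policy of Algorithm 1. We define

$$
\mathrm{Harm}_k^\lambda(H,M)=\sup\big[J(\pi^{\rm LLM})-J(\hat\pi)\big],
$$

where the supremum is over all environments of horizon $H$ and all LLM policies.

**Theorem 5.2.** For all $H,M\ge1$, up to positive constant factors depending only on $k$,

$$
\mathrm{Harm}_k^0(H,M)\ \asymp\
\begin{cases}
\min\{1,\ H/M\}, & k=2,\\[2pt]
\min\{1,\ H/M+1/\sqrt M\}, & k=3,\\[2pt]
\min\{1,\ H/\sqrt M\}, & k\ge4 .
\end{cases}
$$

For $k\ge4$, there are also constants $c_k,C_k>0$ such that harm at least $c_k$ occurs with deterministic transitions whenever $M\ge C_k$ and $H\ge C_k\sqrt M$.

*Proof.* The proof is in Appendix A. ∎

For $\epsilon$ below a constant depending on $k$, Theorem 5.2 gives the table in Section 1. For example, take $M=\lceil H^{3/2}\rceil$ and let $H$ grow. Search with three candidates has vanishing harm in every environment, while search with four can lose a constant.

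The lower bound also applies to sub-problems of length $N\ge2$, with $k$ sampled children at each node. Insert $N-1$ steps whose actions are ignored before each step of the deterministic example. The search tree then has $k^N\ge4$ independent candidates at its leaves, so the quadratic requirement holds even for $k=2$.

Our second theorem shows that regularization removes the dependence on the horizon.

**Theorem 5.3.** If $\lambda\ge\sqrt{k/M}$, then for every $H$,

$$
\mathrm{Harm}_k^\lambda(H,M)\le\frac{k}{4M^2\lambda^3}\le\frac1{4\sqrt{kM}} .
$$

*Proof.* The proof is in Appendix B. ∎

By (1), the temperature $\lambda=\sqrt{k/M}$ still selects a candidate within $O_k(M^{-1/2})$ of the best in expectation. It thus keeps the one-step accuracy of greedy search, up to a factor depending on $k$.

Harm requires returns that take more than two values. The following elementary observation, in the spirit of Schlag (1998), makes this precise.

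**Proposition 5.4.** If $R\in\{0,1\}$, then $J(\hat\pi)\ge J(\pi^{\rm LLM})$ for all $k,M,\lambda$. The same holds for $R\in[0,1]$ if each rollout's return is replaced by a Bernoulli variable with that mean.

*Proof.* The proof is in Appendix B. ∎

## 6 Related Work

**Rollouts and Approximate Policy Improvement.** Classical analyses charge the value error at every step (Singh and Yee, 1994). Hansson and Wahlberg (2026) show that such accumulation is sharp for adversarial value errors. Analyses of sampled rollouts typically use concentration to identify a good action at each state, often assuming an action gap (Fern et al., 2006; Dimitrakakis and Lagoudakis, 2008). Without a gap, this approach gives (1), the best earlier guarantee we know for Algorithm 1. Theorem 5.2 improves it for $k\le3$ and shows that ordinary sampling noise attains it for $k\ge4$. The total-variance argument of Azar et al. (2013) also saves a horizon factor, but it does not apply directly here: the fresh rollouts at every step carry the whole remaining variance.

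**Search over Sampled Actions.** Hubert et al. (2021) plan over actions sampled from a prior. Danihelka et al. (2022) give a sampling rule that improves the prior when action values are exact. For recent work on test-time search by agents, see Bhandari et al. (2026) and Admoni et al. (2026).

**Selection under Noise.** It is well known that the highest estimate is optimistic (Smith and Winkler, 2006) and that contests with few winners reward variability (Gaba et al., 2004). Schlag (1998) shows that imitating the better realized payoff need not improve the mean, while rules linear in the payoff do. The Bernoulli replacement appears in Agrawal and Goyal (2012), and the values of $\gamma_k$ are classical (Bose and Gupta, 1959). Our proofs use Lindeberg's replacement method and a Slepian-type interpolation. To our knowledge, the threshold at four candidates, Lemma A.3 and Theorem 5.3 are new.

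## 7 Conclusion

Greedy rollout search needs a number of rollouts linear in the horizon with two or three sampled candidates, and quadratic with four or more. The difference is whether selection can replenish the variance that biases it. KL regularization at the scale of the noise prevents the accumulation for every breadth. These are worst-case statements, and how often the mechanism occurs in benchmark tasks remains an empirical question.

## A Proof of Theorem 5.2

**Upper Bounds.** We charge the harm to a potential that depends on the law of the return.

**Lemma A.1.** Let $\Psi\ge0$ be a concave functional on probability laws on $[0,1]$. Suppose that at every nonterminal state,

$$
\mathbb E\big[\Psi(\nu_{s,a_I})-Q(s,a_I)\big]\le\Psi(\nu_s)-V(s)+\Delta .
$$

Then $J(\pi^{\rm LLM})-J(\hat\pi)\le\Psi(\nu_{s_1})+H\Delta$.

*Proof.* See §C.1. ∎

The next lemma replaces the scores by Gaussians, with an error that is uniform over all means and variances. Put $\eta=M^{-1/2}$.

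**Lemma A.2.** Let $Y_1,\dots,Y_k$ be independent, where each $Y_i$ is $\sqrt M$ times an average of $M$ i.i.d. variables in $[0,1]$. For $c\in[0,1]$, set

$$
\mu_i=\mathbb EY_i,\qquad \tau_i=\sqrt{\operatorname{Var}Y_i+\eta^2},\qquad g_i=c\tau_i-\mu_i .
$$

Let $I$ maximize $Y_i$, with uniform tie-breaking, and let $I'$ maximize $\mu_i+\tau_iZ_i$. Then $|\mathbb Eg_I-\mathbb Eg_{I'}|\le Ck^2\eta$ for an absolute constant $C$.

*Proof.* See §C.2. ∎

The following inequality is the main step.

**Lemma A.3.** Let $(\mu_i,\sigma_i)_{i\le k}$ be i.i.d. with finite support in $\mathbb R\times(0,\infty)$, independent of the $Z_i$. Let $I$ maximize $\mu_i+\sigma_iZ_i$. Then

$$
\mathbb E[c\,\sigma_I-\mu_I]\le c\sqrt{\mathbb E\sigma_1^2}-\mathbb E\mu_1
$$

holds for $k=2$ with $c=0$, and for $k=3$ with $c=2/5$.

*Proof.* See §C.3. ∎

Let $k\in\{2,3\}$, take $c$ from Lemma A.3, and define

$$
\Psi(\nu)=c\eta\sqrt{\operatorname{Var}\nu+\eta^2}.
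$$

This functional is concave because variance is concave in the law. At a state $s$, condition on the candidates and apply Lemma A.2 to $Y_i=\sqrt M\hat Q_i$. Then $\eta g_i=\Psi(\nu_{s,a_i})-Q(s,a_i)$. Now average over the candidates using Lemma A.3, and note that $\mathbb E\tau_1^2\le\operatorname{Var}\nu_s+\eta^2$. This gives the hypothesis of Lemma A.1 with $\Delta=9C/M$.

Since $\Psi\le2c\eta$, the harm is $O(H/M)$ for $k=2$ and $O(H/M+1/\sqrt M)$ for $k=3$. For $k\ge4$, use (1) and Lemma A.1 with $\Psi=0$. In all cases the harm is at most $1$.

**Lower Bounds.** The environments of Section 4 give the following two lemmas.

**Lemma A.4.** For $k\ge2$ and all $H,M\ge1$, we have $\mathrm{Harm}_k^0(H,M)\ge c_k\min\{1,H/M\}$.

*Proof.* See §C.4. ∎

**Lemma A.5.** For $k\ge3$, there are $c_k,M_k>0$ such that $\mathrm{Harm}_k^0(1,M)\ge c_k/\sqrt M$ for all $M\ge M_k$. If $k\ge4$, then also $\mathrm{Harm}_k^0(H,M)\ge c_kH/\sqrt M$ for $M\ge M_k$ and $H\le\sqrt M$, and the deterministic statement of Theorem 5.2 holds.

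*Proof.* See §C.5. ∎

Harm is nondecreasing in $H$, since we may append steps that change nothing. The two lemmas therefore give all the lower bounds for $M\ge M_k$. For $M<M_k$, the three rates agree up to constants, so Lemma A.4 suffices. This proves Theorem 5.2. ∎

## B Proofs of Theorem 5.3 and Proposition 5.4

Fix a state $s$. By symmetry, action $a$ is executed with probability $\pi^{\rm LLM}(a\mid s)w(a)$, where $w(a)=k\,\mathbb P(I=1\mid a_1=a)$. Let $a,a'$ be independent draws from the LLM. Since $\mathbb Ew(a)=1$, every function $g$ satisfies

$$
\mathbb Eg(a_I)-\mathbb Eg(a)=\tfrac12\,\mathbb E\big[(w(a)-w(a'))(g(a)-g(a'))\big]. \tag{4}
$$

*Proof of Proposition 5.4.* In both cases, $M\hat Q_1$ is binomial with parameters $M$ and $Q(s,a_1)$. So $w(a)$ is a nondecreasing function of $Q(s,a)$, and (4) gives $\mathbb EQ(s,a_I)\ge V(s)$. Apply Lemma A.1 with $\Psi=0$ and $\Delta=0$. ∎

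*Proof of Theorem 5.3.* Define

$$
\psi(y)=k\,\mathbb E\,\frac{e^{y/\lambda}}{e^{y/\lambda}+\sum_{j\ge2}e^{\hat Q_j/\lambda}} .
$$

This is $k$ times a mixture of logistic functions, so $0<\psi'\le k/(4\lambda)$ and $|\psi''|\le\psi'/\lambda$. Moreover, $w(a)=\mathbb E\psi((X_1+\dots+X_M)/M)$ with $X_i$ i.i.d. from $\nu_{s,a}$.

Fix $a,a'$, and let $F_a,F_{a'}$ be the distribution functions of their returns. Let $\mathbb E_t$ denote expectation when the $X_i$ are i.i.d. from $t\nu_{s,a}+(1-t)\nu_{s,a'}$. Differentiating in $t$ and integrating by parts gives

$$
w(a)-w(a')=\int_0^1u(x)\big(F_{a'}(x)-F_a(x)\big)dx,
\qquad
u(x)=\int_0^1\mathbb E_t\,\psi'\Big(\frac{x+X_2+\dots+X_M}{M}\Big)dt .
$$

Here $0<u\le k/(4\lambda)$ and $|(\log u)'|\le1/(M\lambda)\le1$. Hence $|u(x)/u(0)-1|\le\varepsilon:=2/(M\lambda)$ on $[0,1]$. Put

$$
m=Q(s,a)-Q(s,a')=\int_0^1(F_{a'}-F_a),\qquad d=\|F_a-F_{a'}\|_{L^2[0,1]} .
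$$

Then $w(a)-w(a')=u(0)(m+e_1)$ with $|e_1|\le\varepsilon d$.

Let $c=k\varepsilon^2/(4\lambda)=k/(M^2\lambda^3)$. The assumption on $\lambda$ gives $c\le\varepsilon$. For a law $\nu$ with distribution function $F$, define the concave potential

$$
\Psi(\nu)=c\int_0^1F(1-F)\in[0,c/4].
$$

With $g(a)=\Psi(\nu_{s,a})-Q(s,a)$, we have $g(a)-g(a')=e_2-m$, where $|e_2|\le cd\le\varepsilon d$. Since $xy\le(x+y)^2/4$ for all real $x,y$,

$$
(w(a)-w(a'))(g(a)-g(a'))\le u(0)\frac{(e_1+e_2)^2}{4}\le cd^2 .
$$

On the other hand,

$$
\Psi(\nu_s)-\mathbb E\Psi(\nu_{s,a})=c\int_0^1\operatorname{Var}F_a(x)\,dx=\frac c2\,\mathbb Ed^2 .
$$

By (4), $\mathbb Eg(a_I)\le\Psi(\nu_s)-V(s)$. Lemma A.1 with $\Delta=0$ bounds the harm by $c/4$. ∎

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

The law $\nu_{s,a}$ is the mixture of $\nu_{s'}$ over the next state $s'$. By concavity,

$$
\mathbb E[\Psi(\nu_{s'})-V(s')\mid s,a]\le\Psi(\nu_{s,a})-Q(s,a).
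$$

So under $\hat\pi$, the mean of $\Psi(\nu_{s_h})-V(s_h)$ increases by at most $\Delta$ per step. It starts at $\Psi(\nu_{s_1})-J(\pi^{\rm LLM})$ and ends at no less than $-J(\hat\pi)$. ∎

### C.2 Proof of Lemma A.2

Let $\chi_\tau(x)=\tau/(\tau^2+x^2)$. Below, $C$ denotes absolute constants. We first show that

$$
\big|\mathbb P(Y_i\le\mu_i+x)-\Phi(x/\tau_i)\big|\le C\eta\,\chi_{\tau_i}(x)\quad\text{for all }x. \tag{5}
$$

By taking limits, the same bound then holds for $\mathbb P(Y_i<\mu_i+x)$.

Drop the index and write $\sigma^2=\operatorname{Var}Y$. If $\sigma\le\eta$, then $\tau\le\sqrt2\eta$. Chebyshev's inequality bounds the left side of (5) by $\min\{1,\tau^2/x^2\}\le2\tau\chi_\tau(x)$, as required.

If $\sigma>\eta$, we use the nonuniform Berry–Esseen theorem (Nagaev, 1965). For i.i.d. centered variables $X_j$ with variance $\sigma^2>0$, it states that

$$
\Big|\mathbb P\Big(\frac{X_1+\dots+X_M}{\sigma\sqrt M}\le z\Big)-\Phi(z)\Big|\le\frac{C\,\mathbb E|X_1|^3}{\sigma^3\sqrt M\,(1+|z|^3)} .
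$$

Here $\mathbb E|X_1|^3\le\sigma^2$ and $\sigma\le\tau\le\sqrt2\sigma$. So at $z=x/\sigma$ the right side is at most $C\eta\chi_\tau(x)$. Finally, $\tau-\sigma\le\eta$, and the mean value theorem gives $|\Phi(x/\sigma)-\Phi(x/\tau)|\le C\eta\chi_\tau(x)$. This proves (5).

Order the indices so that $\tau_1\ge\dots\ge\tau_k$, and break ties by an independent random priority order. Replace $Y_1,Y_2,\dots$ by their Gaussian versions in turn.

When replacing $Y_i$, condition on the priorities and on the other scores. Let $j$ be the winner among the others. The payoff is $g_j+(g_i-g_j)\mathbf 1\{i\text{ beats }j\}$. By (5), the replacement changes the expected payoff by at most

$$
C\eta\sum_{j\ne i}|g_i-g_j|\;\mathbb E\chi_{\tau_i}(Y_j-\mu_i), \tag{6}
$$

where $Y_j$ is the current version of score $j$. Put $D=|\mu_i-\mu_j|$, so that $|g_i-g_j|\le\max\{\tau_i,\tau_j\}+D$.

If $j>i$, then $W=Y_j-\mu_j$ has variance at most $\tau_i^2$. Also,

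$$
\tau_i^2+D^2\le2\big(\tau_i^2+(Y_j-\mu_i)^2\big)\big(1+W^2/\tau_i^2\big).
$$

Thus $\mathbb E\chi_{\tau_i}(Y_j-\mu_i)\le4\chi_{\tau_i}(D)$.

If $j<i$, then $Y_j$ is already Gaussian, with density at most $\chi_{\tau_j}(y-\mu_j)$. Cauchy kernels satisfy $\chi_{\tau_i}*\chi_{\tau_j}=\pi\chi_{\tau_i+\tau_j}$. Thus $\mathbb E\chi_{\tau_i}(Y_j-\mu_i)\le\pi\chi_{\tau_i+\tau_j}(D)$.

Since $(\tau+D)\chi_\tau(D)\le2$, every summand in (6) is bounded by an absolute constant. Summing over the $k$ replacements proves the lemma. ∎

### C.3 Proof of Lemma A.3

For $k=2$, the Gaussian with the larger mean wins with probability at least $1/2$, which gives the claim.

Let $k=3$ and $c=2/5$. Condition on the parameters and put $g_i=c\sigma_i-\mu_i$. For $u\ge0$, let $t_i=\sigma_i+u$. Let $G(u)$ be the mean of $g_i$ at the index maximizing $\mu_i+t_iZ_i$. As $u\to\infty$, this index becomes uniform, so

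$$
G(0)-\frac{g_1+g_2+g_3}{3}=-\int_0^\infty G'(u)\,du . \tag{7}
$$

**Step 1: The derivative.** Let $z_i=(y-\mu_i)/t_i$, $F_i=\Phi(z_i)$ and $f_i=\partial_yF_i$. Then $\partial_uF_i=-z_if_i$. Index $i$ wins with probability $\int f_iF_jF_l\,dy$, where $\{i,j,l\}=\{1,2,3\}$. Differentiating and integrating by parts gives

$$
-G'(u)=\sum_{i<j}(g_i-g_j)\int(z_j-z_i)f_if_jF_l\,dy . \tag{8}
$$

Fix a pair, and write

$$
a=t_i,\quad b=t_j,\quad s=\sqrt{a^2+b^2},\quad m=\mu_i-\mu_j,\quad \delta=a-b=\sigma_i-\sigma_j .
$$

The product $f_if_j$ is $\phi(m/s)/s$ times the density of $y=y_0+(ab/s)Z$, where $y_0=(b^2\mu_i+a^2\mu_j)/s^2$. In this parametrization,

$$
z_j-z_i=\frac{m(a+b)}{s^2}+\frac{\delta}{s}Z,\qquad \mathbb EF_l=\Phi(x),\qquad \mathbb E[ZF_l]=\rho\,\phi(x),
$$

where

$$
x=\frac{y_0-\mu_l}{\sqrt{t_l^2+a^2b^2/s^2}},\qquad \rho^2=\frac{a^2b^2}{S},\qquad S=t_1^2t_2^2+t_1^2t_3^2+t_2^2t_3^2,
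$$

and $\rho>0$. With $q=\Phi(x)$ and $\omega=\rho s/(a+b)$, the pair's term in (8) equals

$$
\phi(m/s)\,\frac{a+b}{s^3}\,(c\delta-m)\big(mq+\delta\omega\phi(x)\big).
$$

We have $\phi(x)^2\le\frac2\pi q(1-q)$. Indeed, comparing the Gaussian measures of a centered square and its circumscribed disc gives $(2q-1)^2\le1-e^{-x^2}$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities now give

$$
(c\delta-m)\big(mq+\delta\omega\phi(x)\big)
\le\frac{\delta^2(cq+\omega\phi(x))^2}{4q}
\le\frac{\delta^2}{4}\Big(c\sqrt q+\omega\sqrt{\tfrac2\pi(1-q)}\Big)^2
\le\frac{\delta^2}{4}\Big(c^2+\frac2\pi\omega^2\Big).
$$

This bound no longer involves the means. Summing over the three pairs,

$$
-G'(u)\le\frac{\phi(0)}4\Big(c^2P(u)+\frac2\pi T(u)\Big),
\qquad
P=\sum_{\rm pairs}\frac{\delta^2(a+b)}{s^3},\quad
T=\sum_{\rm pairs}\frac{\delta^2\rho^2}{s(a+b)} . \tag{9}
$$

Let $r=\sqrt{\mathbb E\sigma_1^2}$. We bound the mean of each integral by a multiple of $r-\mathbb E\sigma_1$.

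**Step 2: The integral of $P$.** Since $ds/du=(a+b)/s$,

$$
\int_0^\infty P\,du=\sum_{i<j}\frac{(\sigma_i-\sigma_j)^2}{\sqrt{\sigma_i^2+\sigma_j^2}}\le\sum_{i<j}\mathcal K(\sigma_i,\sigma_j),
\qquad \mathcal K(x,y)=\frac{(x-y)^2}{\max\{x,y\}} .
$$

Direct integration shows that

$$
\mathcal K(x,y)=\frac34\int_0^\infty\big(\min\{x,t\}^2-\min\{y,t\}^2\big)^2\,\frac{dt}{t^4}.
$$

So $\mathcal K$ is a squared distance in a Hilbert space. For i.i.d. vectors $X,X'$ and a fixed vector $x_0$, we have $\mathbb E\|X-X'\|^2\le2\mathbb E\|X-x_0\|^2$. Hence

$$
\mathbb E\mathcal K(\sigma_1,\sigma_2)\le2\,\mathbb E\mathcal K(\sigma_1,r)\le\frac2r\,\mathbb E(\sigma_1-r)^2=4(r-\mathbb E\sigma_1),
$$

and therefore

$$
\mathbb E\int_0^\infty P\,du\le12\,(r-\mathbb E\sigma_1). \tag{10}
$$

**Step 3: The integral of $T$.** For $0\le v\le1$,

$$
9(1+v^2)(1+v)^2-8(1+2v^2)^2=(1-v)(1+19v+5v^2+23v^3)\ge0 .
$$

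Thus $s(a+b)\ge\frac{2\sqrt2}{3}(a^2+2b^2)$ whenever $a\ge b$.

For the next calculation, relabel so that $t_1\ge t_2\ge t_3$. Write $A_i=t_i^2$, $A=A_1+A_2+A_3$ and $\delta_{ij}=t_i-t_j$. Then

$$
T\le\frac3{2\sqrt2}\sum_{i<j}w_{ij}\delta_{ij}^2,\qquad w_{ij}=\frac{A_iA_j}{S(A_i+2A_j)} .
$$

For $\{i,l\}=\{1,2\}$,

$$
(A_i+2A_3)S-2A_iA_3A=A_i^2(A_l-A_3)+A_1A_2A_3+2A_lA_3^2\ge0 ,
$$

so $w_{13}$ and $w_{23}$ are at most $1/(2A)$. Also $w_{12}+w_{13}\le1/A$, because

$$
\frac{A_1A_2}{A_1+2A_2}+\frac{A_1A_3}{A_1+2A_3}\le\frac{A_1A_2}{A}+\frac{(A_1+A_2)A_3}{A}=\frac SA .
$$

Since $\delta_{12}^2\le\delta_{13}^2$,

$$
\sum_{i<j}w_{ij}\delta_{ij}^2=(w_{12}+w_{13})\delta_{12}^2+w_{13}(\delta_{13}^2-\delta_{12}^2)+w_{23}\delta_{23}^2\le\frac1{2A}\sum_{i<j}\delta_{ij}^2 .
$$

Let $\bar t=(t_1+t_2+t_3)/3$ and $\hat t=\sqrt{A/3}$. The difference $\hat t-\bar t$ tends to $0$ as $u\to\infty$, and

$$
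-\frac{d}{du}(\hat t-\bar t)=1-\frac{\bar t}{\hat t}\ge\frac12\Big(1-\frac{\bar t^{\,2}}{\hat t^{\,2}}\Big)=\frac1{6A}\sum_{i<j}\delta_{ij}^2 .
$$

It follows that $\int_0^\infty T\,du\le\frac9{2\sqrt2}(\hat t-\bar t)\big|_{u=0}$. Both sides are symmetric in the indices, so we may undo the relabeling. Jensen's inequality gives

$$
\mathbb E\int_0^\infty T\,du\le\frac9{2\sqrt2}\,(r-\mathbb E\sigma_1). \tag{11}
$$

**Step 4: Conclusion.** Combining (7), (9), (10) and (11),

$$
\mathbb E[c\sigma_I-\mu_I]-\mathbb E[c\sigma_1-\mu_1]\le\frac{\phi(0)}4\Big(12c^2+\frac9{\pi\sqrt2}\Big)(r-\mathbb E\sigma_1).
$$

We have $12c^2=1.92$, $9/(\pi\sqrt2)<2.03$ and $\phi(0)<2/5$. So the right side is at most $c(r-\mathbb E\sigma_1)$, which proves the lemma. ∎

### C.4 Proof of Lemma A.4

Use the gambling chain. Under the LLM, from any counter value, the number of gambles is at most the running maximum of the walk "advances minus retreats." This maximum reaches $n$ with probability at most $(2/3)^n$, so its mean is at most $2$. Hence $J(\pi^{\rm LLM})\ge1-2.1\delta$. Also, a rollout from an uncrashed state crashes with probability at most $3\delta$.

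At an uncrashed state, all $kM$ rollouts therefore avoid a crash with probability at least $0.97$. On this event every advancing candidate beats every retreating one, since $2^{-h}$ exceeds the sum of the later weights. Some candidate advances with probability at least $1-(3/5)^2=0.64$. So search advances with probability at least $0.6$.

Count steps up to and including the first crash, or to the end if there is none. Because the counter is nonnegative, the number of gambles is at least the number of advances minus the number of retreats. The crash probability $p$ is $\delta$ times the expected number of gambles, so

$$
p\ge0.2\,\delta\sum_{h=1}^H\mathbb P(\text{no crash before step }h)\ge\frac{\delta H}{5}(1-p).
$$

Thus $J(\hat\pi)\le1-p\le(1+\delta H/5)^{-1}$. For $H\ge50$, the harm is at least $\frac14\min\{1,\delta H/5\}$.

For $H=1$, we have $J(\pi^{\rm LLM})\ge1-0.5\delta$ and $J(\hat\pi)\le1-0.6\delta$. Monotonicity in $H$ covers the remaining horizons. ∎

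### C.5 Proof of Lemma A.5

**Step 1: The selection bias.** Since $\phi''(z)=(z^2-1)\phi(z)$, two integrations by parts give

$$
\gamma_k=\int k\Phi^{k-1}\phi''=\frac{k(k-1)(k-2)}2\int\Phi^{k-3}\phi^3 .
$$

We have $\int\phi^3=1/(2\pi\sqrt3)$, and $\int\Phi\phi^3$ is half of this by symmetry. So $\gamma_3=\sqrt3/(2\pi)$ and $\gamma_4=\sqrt3/\pi>1/2$.

The sequence $\gamma_k$ is increasing. Indeed, at $z\ge0$, the density of $|\max_{i\le k+1}Z_i|$ divided by that of $|\max_{i\le k}Z_i|$ is proportional to

$$
\frac12+\Big(v-\frac12\Big)\frac{v^{k-1}-(1-v)^{k-1}}{v^{k-1}+(1-v)^{k-1}},\qquad v=\Phi(z),
$$

which increases in $z$.

Now suppose each candidate is independently "up" with probability $p$. An up candidate has score law $F_+=\mathcal N(-\theta t,(1+t)^2)$, and any other has score law $\mathcal N(0,1)$. Let $q$ be the probability that the winner is up, and let $F=pF_++(1-p)\Phi$. Then $q=kp\int F^{k-1}dF_+$ and $1-q=k(1-p)\int F^{k-1}d\Phi$.

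For fixed $\theta$ and $t\to0$, the density of $F_+$ is $\phi(z)[1-\theta tz+t(z^2-1)]$ up to $O(t^2)$ in $L^1$. Also $F=\Phi+O(t)$ uniformly. Hence

$$
q-p=p(1-p)\,k\int F^{k-1}(dF_+-d\Phi)=p(1-p)\beta t+O(t^2),\qquad \beta=\gamma_k-\theta\,\mathbb E\max_{i\le k}Z_i . \tag{12}
$$

Every $\beta\in(0,\gamma_k)$ corresponds to some $\theta>0$. For $p=1/(2+t)$, equation (12) yields

$$
\sqrt{1+t}\;\frac q{1-q}=1+\big(\beta-\tfrac12\big)t+O(t^2). \tag{13}
$$

**Step 2: The Gaussian limit of a ladder.** Fix a variance ladder and a constant $K\ge1$, and let $H\le K\sqrt M$. At level $j$, multiply the scores by $\sqrt M/\zeta$ and subtract a common constant. By (2) and (3), an up candidate then has mean $b_j$ and variance $\sigma_{j+1}^2+O(H/M)$. A down candidate has mean $0$ and variance $\sigma_{j-1}^2+O(H/M)$. The error terms come from the later bonuses, which form a martingale under the LLM and are uncorrelated with $\xi\sigma_{j_{H+1}}$.

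Let $q_j$ be the probability of moving up when the two score laws are exactly $\mathcal N(b_j,\sigma_{j+1}^2)$ and $\mathcal N(0,\sigma_{j-1}^2)$. Returns are bounded, variances are bounded below, and $H/M\to0$. By the Berry–Esseen theorem, the score distribution functions converge uniformly to these Gaussian ones. Replacing the scores one at a time shows that search moves up with probability $q_j+o(1)$ as $M\to\infty$, uniformly over histories.

Define $\ell_j=-(q_j-p_j)b_j$. By (3), a step at level $j$ contributes $\zeta(\ell_j+o(1))/\sqrt M$ to the harm.

For $k\ge3$ and $H=1$, take $\beta=\gamma_k/2$ with its corresponding $\theta$, and set

$$
p_0=\frac1{2+t},\qquad \sigma_j^2=(1+t)^j\ \ (|j|\le1),\qquad b_0=-\theta t\sigma_{-1}.
$$

For small $t>0$, equation (12) gives $q_0>p_0$, so $\ell_0>0$. This proves the first claim.

**Step 3: The ladder for $k\ge4$.** Choose $\beta_-\in(1/2,\gamma_k)$ and $\beta_+=1/4$. Let $\theta_\pm>0$ and $q_\pm$ be the corresponding quantities from Step 1. By (12) and (13), we can fix $t=1/n\le1/3$ with $n$ an integer, such that

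$$
q_\pm>\frac1{2+t},\qquad \sqrt{1+t}\,\frac{q_+}{1-q_+}<1<\sqrt{1+t}\,\frac{q_-}{1-q_-}. \tag{14}
$$

For a large integer $L$, set $\sigma_j^2=(1+t)^j$ for $|j|\le L$, and use these parameters.

| Levels | $p_j$ | $b_j$ |
|---|---|---|
| $j\le-L$ | $1/3$ | $B\sigma_j$ |
| $-L<j<0$ | $1/(2+t)$ | $-\theta_-t\sigma_{j-1}$ |
| $0\le j<L$ | $1/(2+t)$ | $-\theta_+t\sigma_{j-1}$ |
| $j\ge L$ | $2/3$ | $-B\sigma_j$ |

A uniform policy on $6(2n+1)$ actions realizes these fractions. Equation (2) holds for $|j|<L$, and we use it to define the remaining $\sigma_j$. The increments of $\sigma_j^2$ then halve at each outward step. Hence $\sigma_j^2$ lies in $[\sigma_L^2,(1+t)\sigma_L^2]$ for $j\ge L$, and in $[(1-t)\sigma_{-L}^2,\sigma_{-L}^2]$ for $j\le-L$.

On the central levels, $q_j$ equals $q_-$ for $j<0$ and $q_+$ for $j\ge0$, so $\ell_j>0$.

On the outer levels, some candidate points inward with probability at least $1-(2/3)^4>3/4$. Neighboring variances differ by a factor of at most $2$. We can therefore fix $B$, independently of $L$, so that the Gaussian winner points inward with probability at least $3/4$. On these levels, $-B\sigma_j\le\ell_j\le0$.

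**Step 4: The stationary loss is positive.** Define weights by $m_0=1$ and $m_jq_j=m_{j+1}(1-q_{j+1})$. By (14), there are $\rho<1$ and $C$, independent of $L$, such that

$$
\sigma_jm_j\le C\rho^{|j|}\qquad(|j|<L).
$$

Moreover, $m_{\pm L}\le\frac43m_{\pm(L-1)}$, and each further outward step divides $m_j$ by at least $3$. So $\sum_{|j|\ge L}\sigma_jm_j\le C'\rho^L$, with $C'$ independent of $L$. Therefore

$$
\sum_jm_j\ell_j\ge\ell_0-BC'\rho^L .
$$

Since $\ell_0>0$ does not depend on $L$, we can fix $L$ so that

$$
\kappa:=\frac{\sum_jm_j\ell_j}{\sum_jm_j}>0 .
$$

All parameters of the ladder now depend only on $k$.

**Step 5: The loss accumulates.** Define $U:\mathbb Z\to\mathbb R$, up to an additive constant, by

$$
U(j+1)-U(j)=\frac1{m_jq_j}\sum_{i\le j}m_i(\kappa-\ell_i)=-\frac1{m_{j+1}(1-q_{j+1})}\sum_{i>j}m_i(\kappa-\ell_i).
$$

Then, for every $j$,

$$
\ell_j+q_jU(j+1)+(1-q_j)U(j-1)-U(j)=\kappa . \tag{15}
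$$

The geometric tails of $m_j$ show that $U$ has bounded increments. The increments are positive for $j\le-L$ and negative for $j\ge L$, so $U$ attains its maximum. Start the episode at a maximizer $j_1$.

The bonuses and the increments of $U$ are bounded. So, by Step 2, replacing $q_j$ by the true probability of moving up changes the left side of (15) by $o(1)$, uniformly over histories. For large $M$, it remains at least $\kappa/2$. Summing over the episode gives

$$
J(\pi^{\rm LLM})-J(\hat\pi)\ge\frac{\zeta}{\sqrt M}\Big(\frac{\kappa H}2+U(j_1)-\mathbb EU(j_{H+1})\Big)\ge\frac{\zeta\kappa H}{2\sqrt M}.
$$

Taking $K=1$ proves the second claim.

To make the transitions deterministic, let one additional action choose $\xi$, with half of the actions giving each sign. The rollout laws in the first $H$ steps are unchanged, and search gains at most $\zeta\sup_j\sigma_j$ from the last step. Fix $K$ with $\kappa(K-1)/2\ge1+\sup_j\sigma_j$, and take $H=\lfloor K\sqrt M\rfloor$. For all large $M$, the harm is at least $\zeta$, which depends only on $k$. Appending idle steps covers all longer horizons. ∎
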